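# Near-Optimal Matrix–Vector Complexity of the Group Lasso with Groups of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract** Qin, Scheinberg and Goldfarb proved that ISTA with one step-length per group solves the Group Lasso to accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. Acceleration lowers this to $O(\epsilon^{-1/2})$. We give a deterministic algorithm that improves on this order for every positive penalty parameter, given the norms of the group blocks. Up to logarithmic factors, it uses at most
$$1+\min\{\sqrt\kappa,\ R/\sqrt\epsilon\}+\min\{J,\ (R^2/\epsilon)^{1/3}\}$$
products with the data matrix and its transpose. Here $J$ is the number of groups, $R$ is a weighted $l_{2,1}$-norm of a solution, and $\kappa$ is an explicit quantity that involves no smallest eigenvalue or error-bound constant. The bound does not depend on the group sizes. We show that it is optimal for deterministic methods, up to logarithmic factors. Only products are counted: the algorithm also solves auxiliary convex problems built from stored vectors, and we assume that it solves them exactly.

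**Keywords** Group Lasso · iterative shrinkage thresholding · matrix–vector complexity · linear convergence · lower bounds

## 1 Introduction

The Group Lasso [18] selects features in prescribed groups by solving
$$\min_x\ F(x)=\frac12\|Ax-b\|^2+\lambda\sum_{j=1}^J\|x_j\|,\tag{1}$$
where $A=(A_1,\dots,A_J)\in\mathbb R^{n\times m}$, $x_j\in\mathbb R^{m_j}$ and $\lambda>0$. Qin, Scheinberg and Goldfarb [14] proposed several algorithms for (1). Their rate theorem concerns ISTA-MS, which updates all groups in parallel, each with its own step-length. It needs $O(1/\epsilon)$ iterations [14, Theorem 1]. Apart from the norms $\|A_j\|$, ISTA-MS uses $A$ only through products $Ax$ and $A^\top r$. We ask how many products a method with this access needs.

FISTA [2] needs $O(\epsilon^{-1/2})$ products. Its constant can be improved by working in the $l_{2,1}$-geometry [13], and step-lengths for individual coordinates can be learned [8, 9]. These techniques do not improve the exponent, which is optimal when $\lambda=0$ [11]. For cyclic block methods, the analyses in [15] and [10] give the exponents $1$ and $1/2$ per sweep.

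Three lines of work go further.

- Error bounds show that proximal gradient methods converge linearly on (1) [16, 19]. The error-bound constant can be arbitrarily poor, even for two groups (see Section 2).
- The dual of (1) has $J$ smooth constraints, so methods for such problems [17, 20] apply. The method of Zhang and Lan [20] takes about $\sqrt{1+\kappa}\log(1/\epsilon)$ iterations, with $\kappa$ as in (2) below. Each iteration needs all $J$ constraint gradients, and hence about $J$ products.
- Karmarkar, O'Carroll and Sidford [6] solve $l_2$–$l_1$ matrix games with $\tilde O(\epsilon^{-2/3})$ products, matching a lower bound of [7]. For zero-residual least squares over a simplex, this gives the exponent $1/3$. That setting corresponds to groups of size one.

Our main result, Theorem 1, holds for every matrix with nonzero blocks and for groups of any size. Let $q=2\ln(3J)$ and $S=\lceil\log_2(\|b\|^2/\epsilon)\rceil$. One deterministic algorithm satisfies both of the product bounds
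$$O\big((J+q\sqrt\kappa)\,S\big)\qquad\text{and}\qquad O\big((q^2R^2/\epsilon)^{1/3}+q(1+\sqrt\kappa)\,S\big),$$
where $R=\sum_j\|A_j\|\|x_j^*\|$ for a minimizer $x^*$. The first is a global linear rate in which the product $J\sqrt\kappa$ is replaced by a sum. The second improves the exponent $1/2$ to $1/3$, with only logarithmic explicit dependence on $J$. Theorem 2 gives a lower bound for deterministic methods that matches Theorem 1 up to a factor $O(qS)$.

These are bounds on products, not on arithmetic. They matter most when $A$ is available as an operator that is expensive to apply. If $A$ is stored explicitly, the $J$ constraint gradients in [20] together cost about as much as two full products, and we claim no gain in running time.

## 2 Group Step-lengths and the Curvature of the Penalty

A method is given $b$, $\lambda$, the partition into groups, and the numbers $s_j=\|A_j\|>0$. Each evaluation of $Ax$ or $A^\top r$ counts as one *product*, whatever the support of the vector. All other computation is exact and is not counted.

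Fix any minimizer $x^*$ of (1) and let $F^*=F(x^*)$. We call a vector $\tau\ge0$ of step-lengths *safe* if $\sum_j\tau_jA_jA_j^\top\preceq I$. For positive $\tau$, this says that the line-search condition of ISTA-MS holds at every pair of points. A safe vector satisfies $\tau_js_j^2\le1$. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define
$$R=\sum_js_j\|x_j^*\|,\qquad \Gamma=\min_{\tau\text{ safe}}\sum_j\frac{\|x_j^*\|^2}{\tau_j},\qquad \kappa=\frac1\lambda\Big\|\sum_j\|x_j^*\|A_jA_j^\top\Big\|.\tag{2}$$

The choices $\tau_j=\|A\|^{-2}$ and $\tau_j=\|x_j^*\|/(s_jR)$ show that
$$\Gamma\le\min\{\|A\|^2\|x^*\|^2,\ R^2\}.$$
For the starting point $0$, the constant in [14, Theorem 1] is $\frac12\|A\|^2\|x^*\|^2\max_js_j/\min_js_j$, which is at least $\Gamma/2$. Since $F^*\le F(0)$, we also have
$$\lambda\sum_j\|x_j^*\|\le\frac{\|b\|^2}2,\qquad R\le\frac{\|b\|^2\max_js_j}{2\lambda},\qquad \kappa\le\frac{\|b\|^2\max_js_j^2}{2\lambda^2}.\tag{3}$$

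Small values of $J$ and $\kappa$ do not imply a good error bound. Take $\lambda=1$, two singleton groups with unit columns $(c,\pm\sigma)^\top$, where $c,\sigma>0$, and $b=(2c+1/c,0)^\top$. The unique minimizer is $(1,1)$ and $\kappa\le2$, but $F(2,0)-F^*=2\sigma^2$ can be arbitrarily small.

The penalty $\|x_j\|$ is flat along $x_j$ and curved in every direction orthogonal to it. This curvature also underlies the error bounds in [16, 19], and the matrix defining $\kappa$ is familiar from multiple kernel learning [1]. We use it in the following form. For *directions* $\xi=(\xi_1,\dots,\xi_J)$ with $\|\xi_j\|\le1$, let
$$E(\xi)=\lambda\sum_j\big(\|x_j^*\|-\xi_j^\top x_j^*\big)\ge0.$$

**Lemma 1** *Suppose that $\delta>0$ and $E(\xi)\le2\delta$. Let $d_j=x_j^*-\|x_j^*\|\xi_j$ and $\mu=\min\{\sqrt\kappa,\sqrt{\Gamma/\delta}\}$. Then $\|d_j\|\le2\|x_j^*\|$, and some safe $\tau$ satisfies*
$$\sum_j\|d_j\|^2/\tau_j\le4\mu^2\delta.\tag{4}$$

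*Proof* We may assume $x^*\ne0$. The first claim is the triangle inequality. It shows that the minimizing $\tau$ in (2) makes the sum in (4) at most $4\Gamma$. Next,
$$\|d_j\|^2\le2\|x_j^*\|\big(\|x_j^*\|-\xi_j^\top x_j^*\big).$$
Hence the safe vector $\tau_j=\|x_j^*\|/(\lambda\kappa)$ makes the sum at most $2\kappa E(\xi)\le4\kappa\delta$. □

Thus good directions split $x^*$ into $J$ scalars and a small remainder $d$. The step-lengths that certify its smallness depend on $x^*$, so the algorithm must work without knowing them.

## 3 FISTA with Adaptive Group Scaling

### 3.1 Adaptive scaling (FISTA-AS)

The inner method minimizes
$$\hat F(u)=\tfrac12\|Bu-b\|^2+\hat h(u),$$
where $\hat h$ is finite and convex, and $B$ has column blocks $B_i$ corresponding to segments $u_i$. It starts from an orthogonal projector $P_0$ with
$$\|(I-P_0)B_i\|\le1\quad\text{for all }i.\tag{5}$$
It maintains a projector $P$, an orthonormal basis of its range, and the vectors $B^\top e$ for $e$ in this basis. At a point $y$ it uses the lower model
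$$\begin{aligned}\phi(u)&=\hat F(u)-\tfrac12\|(I-P)B(u-y)\|^2\\&=\hat h(u)+\tfrac12\|P(Bu-b)\|^2+\tfrac12\|r_y\|^2+(B^\top r_y)^\top(u-y),\end{aligned}\tag{6}$$
where $r_y=(I-P)(By-b)$. The second form shows that $\phi$ is convex and is known completely after two products.

For $\beta>0$, define
$$\chi(v)=(\|v\|+\beta)\ln(1+\|v\|/\beta)-\|v\|,\qquad \psi(v)=\chi(v)+\|v\|+\beta,$$
and let $D_\chi(v,z)=\chi(v)-\chi(z)-\nabla\chi(z)^\top(v-z)$. The regularizer is
$$\Psi(u)=\sum_i\rho_i\psi(u_i).$$
Near a point $z$, it gives segment $i$ a step-length of at most $(\|z_i\|+\beta)/\rho_i$.

**Algorithm 3.1** FISTA-AS

Given an integer $K\ge1$, numbers $\rho_0,\beta>0$, and $P_0$, set $\alpha=0$, $\bar u=0$, $M\equiv0$, $P=P_0$, and $\rho_i=\rho_0$ for all $i$. Repeat $K$ times:

1. Let $\Phi=M+\Psi$, $z=\arg\min\Phi$, and $D(u)=\sum_i\rho_iD_\chi(u_i,z_i)$.
2. Let $a>0$ solve $16a^2=\alpha+a$. Form the model (6) at $y=(\alpha\bar u+az)/(\alpha+a)$.
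3. Let $v(\gamma)=\arg\min(\Phi+\gamma a\phi)$. If $D(v(1))\le\rho_0^2$, take $\gamma=1$. Otherwise take $\gamma\in(0,1)$ with $\rho_0^2/2\le D(v(\gamma))\le\rho_0^2$. Set $v=v(\gamma)$ and $r=(I-P)B(v-z)$.
4. If $\|r\|^2\le16D(v)$, *accept* the step:
$$\bar u\leftarrow\frac{\alpha\bar u+\gamma av}{\alpha+\gamma a},\qquad M\leftarrow M+\gamma a\phi,\qquad\alpha\leftarrow\alpha+\gamma a.$$
5. Otherwise *reject* it. With $e=r/\|r\|$, set
$$P\leftarrow P+ee^\top,\qquad \rho_i^2\leftarrow\rho_i^2+\tfrac12\rho_0^2\|B_i^\top e\|^2\quad\text{for all }i.$$

Return $\bar u$, $\alpha$, the final function $\Phi=M+\Psi$, and its minimizer $z$.

Since $\Psi$ is strictly convex and grows superlinearly, $v(\gamma)$ exists, is unique, and is continuous on $[0,1]$. As $v(0)=z$, bisection finds $\gamma$ in finitely many steps. These minimizations need no products. An iteration therefore uses at most four: $By$, $B^\top r_y$, $B(v-z)$ and $B^\top e$.

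Several ingredients come from earlier work. The function $\Phi$ is an estimate sequence [12], and the damping by $\gamma$ follows [3]. Regularizers like $\chi$ are used in parameter-free online learning [5]. Failed steps are used to learn a low-rank part of the matrix in [6], and to restrict step-lengths in [9]. Our count of rejections resembles the width-reduction argument of [4].

### 3.2 Radial splitting (FISTA-RS)

A *phase* takes directions $\xi$, a target $\delta>0$ and an integer $K\ge1$. It introduces one extra scalar per group. For $u=(t,w)\in\mathbb R^J\times\mathbb R^m$, let
$$(Tu)_j=(\theta t_j\xi_j+w_j)/s_j,\qquad \hat F=F\circ T,\qquad B=AT.$$
There are $2J$ blocks: the single columns $\theta A_j\xi_j/s_j$ and the matrices $A_j/s_j$. We choose $\theta$ and $P_0$ as follows.

- If $K<J$, let $\theta=1$ and $P_0=0$.
- If $K\ge J$, let $\theta=\|b\|^2\max_js_j/(\lambda\sqrt\delta)$, and let $P_0$ project onto the span of $A_1\xi_1,\dots,A_J\xi_J$. Computing a basis and its images under $B^\top$ takes at most $2J\le2K$ products.

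Condition (5) holds in both cases. The phase runs Algorithm 3.1 with
$$\rho_0=\frac{\sqrt{K\delta}}6,\qquad\beta=\frac{K\sqrt\delta}{300J}.\tag{7}$$

By (6), the final $\Phi$ has the form $\Phi(u)=\alpha\lambda\sum_j\|(Tu)_j\|+\Phi_1(u)$, where $\Phi_1$ is finite, convex and known. The optimality conditions at $z$ provide a vector $\xi^+$ with
$$\|\xi_j^+\|\le1,\qquad (\xi_j^+)^\top(Tz)_j=\|(Tz)_j\|,\qquad-\alpha\lambda T^\top\xi^+\in\partial\Phi_1(z).\tag{8}$$
The phase returns $x=T\bar u$ and $\xi^+$. It uses at most $6K$ products.

**Algorithm 3.2** FISTA-RS

Given $0<\epsilon\le\|b\|^2/2$ and a budget $k\ge S=\lceil\log_2(\|b\|^2/\epsilon)\rceil$, set $\xi=0$. For $p=1,\dots,S$:

1. Run a phase with directions $\xi$, target $\delta_p=2^{S-p}\epsilon$, and $K_p=\lceil k/S+2^{(p-S)/3}k\rceil$.
2. Set $\xi\leftarrow\xi^+$.

Return the point $x$ from the last phase.

### 3.3 Convergence Analysis for FISTA-AS

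**Lemma 2** *For any vectors $v,z$, with $\zeta=\|z\|+\beta$,*
$$\|v-z\|\le2D_\chi(v,z)+\sqrt{2\zeta D_\chi(v,z)},\tag{9}$$
$$\zeta/2-3D_\chi(v,z)\ \le\ \psi(v)\ \le\ \|v\|\big(1+\ln(1+\|v\|/\beta)\big)+\beta.\tag{10}$$

*Proof* The function $\chi$ is nonnegative and twice continuously differentiable. At a point of norm $s>0$, its Hessian has radial eigenvalue $1/(s+\beta)$ and tangential eigenvalue $\ln(1+s/\beta)/s\ge1/(s+\beta)$.

Let $\ell=\|v-z\|$. Points between $z$ and $v$ have norm at most $\|z\|+\ell$, so $D_\chi(v,z)\ge\ell^2/(2(\zeta+\ell))$. Solving for $\ell$ gives (9).

By the arithmetic–geometric mean inequality, (9) implies $\ell\le3D_\chi(v,z)+\zeta/2$. Since $\psi(v)\ge\|v\|+\beta\ge\zeta-\ell$, the lower bound in (10) follows. The upper bound follows from $\beta\ln(1+\|v\|/\beta)\le\|v\|$. □

We call an iteration *full* if it is accepted with $\gamma=1$. The next proof shows that every other iteration adds a fixed amount to the slack in the estimate sequence. The slack is bounded, so such iterations cannot be too numerous.

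**Lemma 3** *Assume (5), and let $u^*$ minimize $\hat F$. Suppose that the final regularizer of Algorithm 3.1 satisfies $\Psi(u^*)\le K\rho_0^2/10$. Then $\alpha\ge K^2/256$ and*
$$\hat F(\bar u)-\hat F(u^*)+\frac{\Phi(u^*)-\Phi(z)}\alpha\le\frac{26\rho_0^2}K.\tag{11}$$

*Proof* We track the slack $G=\min\Phi-\alpha\hat F(\bar u)$, which is initially nonnegative. A superscript $+$ denotes the value after an iteration. Since $\Phi-\sum_i\rho_i\chi(u_i)$ is convex and $z$ minimizes $\Phi$,
$$\Phi(u)\ge\min\Phi+D(u)\quad\text{for all }u.\tag{12}$$

*Accepted steps.* Let $u'=(\alpha\bar u+av)/(\alpha+a)$, so that $u'-y=a(v-z)/(\alpha+a)$. By (6), the convexity of $\phi$, the bound $\phi\le\hat F$ and the acceptance test,
$$(\alpha+a)\hat F(u')=(\alpha+a)\phi(u')+\frac{\|r\|^2}{32}\le\alpha\hat F(\bar u)+a\phi(v)+\frac{D(v)}2.$$
We have $\alpha^+\bar u^+=(1-\gamma)\alpha\bar u+\gamma(\alpha+a)u'$. The convexity of $\hat F$ therefore gives
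$$\alpha^+\hat F(\bar u^+)\le\alpha\hat F(\bar u)+\gamma a\phi(v)+\gamma D(v)/2.$$
On the other hand, by (12),
$$\min\Phi^+=\Phi(v)+\gamma a\phi(v)\ge\min\Phi+D(v)+\gamma a\phi(v).$$
Thus $G^+\ge G+D(v)/2$. If $\gamma<1$, the increase is at least $\rho_0^2/4$.

*Rejected steps.* Here $r\ne0$, so $v\ne z$ and $D(v)>0$. Put
$$\pi_i=\|B_i^\top e\|^2,\qquad\zeta_i=\|z_i\|+\beta,\qquad W=\sum_i\pi_i\zeta_i/\rho_i.$$
The vector $e$ is orthogonal to the range of $P_0$, so $\pi_i\le1$ by (5). By (9), the bound $\rho_i\ge\rho_0$ and Cauchy–Schwarz,
$$4\sqrt{D(v)}<\|r\|=e^\top B(v-z)\le\sum_i\sqrt{\pi_i}\,\|v_i-z_i\|\le\frac{2D(v)}{\rho_0}+\sqrt{2WD(v)}.$$
Since $D(v)\le\rho_0^2$, it follows that $W>2$.

The increments $\Delta_i=\rho_i^+-\rho_i=\rho_0^2\pi_i/(2(\rho_i^++\rho_i))$ satisfy $\Delta_i\le\rho_i/4$, and hence also $\Delta_i\ge\rho_0^2\pi_i/(5\rho_i)$. For every $u$, (12) and (10) now give
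$$\Phi^+(u)-\min\Phi\ge\sum_i\big[\rho_iD_\chi(u_i,z_i)+\Delta_i\psi(u_i)\big]\ge\frac12\sum_i\Delta_i\zeta_i\ge\frac{\rho_0^2W}{10}.$$
Thus $G^+\ge G+\rho_0^2/5$.

*Counting.* If $\nu$ iterations are not full, the final slack is at least $\nu\rho_0^2/5$. Since $M\le\alpha\hat F$, we have $\Phi(u^*)\le\alpha\hat F(u^*)+\Psi(u^*)$. Therefore
$$\alpha\big(\hat F(\bar u)-\hat F(u^*)\big)+\big(\Phi(u^*)-\Phi(z)\big)+\frac{\nu\rho_0^2}5\le\Psi(u^*)\le\frac{K\rho_0^2}{10}.\tag{13}$$
All three terms on the left are nonnegative, so $\nu\le K/2$. A full iteration increases $\sqrt\alpha$ by at least $a/(2\sqrt{\alpha+a})=1/8$. Hence $\sqrt\alpha\ge K/16$. Dividing (13) by $\alpha$ gives (11). □

### 3.4 Convergence Rate Analysis for FISTA-RS

We now show that a sufficiently long phase halves the bound on the error of the directions.

**Lemma 4** *Suppose that $E(\xi)\le2\delta$, and let $\mu=\min\{\sqrt\kappa,\sqrt{\Gamma/\delta}\}$. If*
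$$K\ge960\,q(1+\mu)\qquad\text{and}\qquad K\ge\min\{J,\ 100(q^2R^2/\delta)^{1/3}\},\tag{14}$$
*then the output of the phase satisfies $F(x)-F^*+E(\xi^+)\le\delta$.*

*Proof* Take $d$ and $\tau$ from Lemma 1. Define $u^*=(t^*,w^*)$ by $t_j^*=s_j\|x_j^*\|/\theta$ and $w_j^*=s_jd_j$. Then $Tu^*=x^*$, so $u^*$ minimizes $\hat F$. We verify the hypothesis of Lemma 3.

Let $Q=P-P_0$ at termination. The vectors $e$ added in Step 5 are orthonormal, so $Q$ is an orthogonal projector of rank at most $K$, and
$$\rho_i^2=\rho_0^2\big(1+\tfrac12\|QB_i\|_F^2\big).$$
For a scalar segment $t_j$, condition (5) gives $\|QB_i\|_F\le1$, so $\rho_i\le2\rho_0$. For a segment $w_j$, we have $\rho_i\le\rho_0(1+\|QA_j\|_F/s_j)$. Consequently
$$U:=\frac1{\rho_0}\sum_i\rho_i\|u_i^*\|\le\frac{2R}\theta+\sum_js_j\|d_j\|+\sum_j\|QA_j\|_F\|d_j\|.\tag{15}$$
Since $\tau$ is safe,
$$\sum_j\tau_j\|QA_j\|_F^2=\operatorname{tr}\Big(Q\sum_j\tau_jA_jA_j^\top\Big)\le K.$$
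By (4) and Cauchy–Schwarz, the last sum in (15) is at most $2\mu\sqrt{K\delta}$.

*Case $K<J$.* The first two terms in (15) total at most $4R$. The second condition in (14) gives $qR\le K^{3/2}\sqrt\delta/1000$. In particular, $\|u_i^*\|\le2R\le J^{3/2}\beta$ for every $i$.

*Case $K\ge J$.* By (3), $2R/\theta\le\sqrt\delta$. From (4) and $\tau_js_j^2\le1$ we obtain
$$s_j\|d_j\|\le2\mu\sqrt\delta,\qquad\sum_js_j\|d_j\|\le2\mu\sqrt{J\delta}\le2\mu\sqrt{K\delta}.$$
In particular, $\|u_i^*\|\le2(1+\mu)\sqrt\delta\le J\beta$ for every $i$.

In both cases, (14) yields
$$qU\le4q(1+\mu)\sqrt{K\delta}+\frac{K^{3/2}\sqrt\delta}{250}\le\frac{K^{3/2}\sqrt\delta}{120}=\frac{K\rho_0}{20}.$$
In both cases we also have $1+\ln(1+\|u_i^*\|/\beta)\le1+\ln(1+J^{3/2})\le q$.

Each rejection adds at most $\rho_0^2/2$ to $\rho_i^2$, so $\rho_i\le\rho_0\sqrt{1+K/2}\le\frac54\rho_0\sqrt K$. There are $2J$ segments, so (7) gives $\beta\sum_i\rho_i\le K\rho_0^2/20$. By (10),
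$$\Psi(u^*)\le q\rho_0U+\beta\sum_i\rho_i\le K\rho_0^2/10.$$
Lemma 3 therefore applies, and the right-hand side of (11) equals $26\delta/36<\delta$.

Finally, (8) implies
$$\Phi(u^*)-\Phi(z)\ge\alpha\lambda\sum_j\Big(\|x_j^*\|-\|(Tz)_j\|-(\xi_j^+)^\top\big(x_j^*-(Tz)_j\big)\Big)=\alpha E(\xi^+).$$
Substituting this into (11) completes the proof. □

**Theorem 1** *Consider (1) with $\lambda>0$ in the model of Section 2. Define $R,\Gamma,\kappa$ by (2) for any minimizer. Let $0<\epsilon\le\|b\|^2/2$, $q=2\ln(3J)$, $S=\lceil\log_2(\|b\|^2/\epsilon)\rceil$, and*
$$k^*=960\,q\Big(S+\min\Big\{S\sqrt\kappa,\ \sqrt{\Gamma/\epsilon}\Big\}\Big)+\min\Big\{SJ,\ 100\big(q^2R^2/\epsilon\big)^{1/3}\Big\}.$$

1. *Algorithm 3.2 uses at most $42k$ products. If $k\ge k^*$, its output satisfies $F(x)-F^*\le\epsilon$.*
2. *If it is run with $k=S,2S,4S,\dots$ and the best output is kept, that output is $\epsilon$-optimal after $O(k^*)$ products. This requires no knowledge of $R$, $\Gamma$ or $\kappa$.*

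*Proof* We have
$$\sum_pK_p\le S+k+\frac{k}{1-2^{-1/3}}\le7k,$$
and phase $p$ uses at most $6K_p$ products.

Let $k\ge k^*$. We check (14) for phase $p$. If the first minimum in $k^*$ equals $S\sqrt\kappa$, then $K_p\ge k/S\ge960q(1+\sqrt\kappa)$. Otherwise $k/S\ge960q$ and
$$2^{(p-S)/3}k\ge960q\,2^{(p-S)/2}\sqrt{\Gamma/\epsilon}=960q\sqrt{\Gamma/\delta_p}.$$
Either way, the first condition holds. If the second minimum equals $SJ$, then $K_p\ge J$. Otherwise $K_p\ge2^{(p-S)/3}k\ge100(q^2R^2/\delta_p)^{1/3}$. So the second condition holds too.

By (3), $E(0)\le\|b\|^2/2\le2\delta_1$. Since $\delta_p=2\delta_{p+1}$, Lemma 4 applies to every phase by induction. The last target is $\delta_S=\epsilon$, which proves part 1.

For part 2, evaluating $F$ at each output costs one more product. The first budget that reaches $k^*$ is at most $2k^*$, and the budgets up to that one sum to at most $4k^*$. □

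The two bounds in Section 1 follow by selecting terms in the minima. At low accuracy, $k^*$ may exceed the bound for FISTA. Alternating products between the two methods gives the smaller of the two bounds, up to a constant factor.

## 4 Lower Bound for Deterministic Methods

We use a version of Nemirovsky's resisting-oracle construction [11]. We include the proof because the dimension matters below.

**Lemma 5** *Let $N=k+2$, and fix a unit vector $e_0\in\mathbb R^{2N-1}$. Consider a deterministic method that makes $k$ products with an unknown square matrix $C$ of order $2N-1$ or with its transpose, and then outputs $y$. There exist $C$ and $y^*$ such that*
$$\|C\|\le\tfrac12,\qquad Cy^*=e_0,\qquad\|y^*\|=4\sqrt N,\qquad\|Cy-e_0\|^2\ge1/N.$$

*Proof* We construct orthonormal systems $e_0,\dots,e_{N-1}$ and $f_1,\dots,f_N$, and set
$$C=\frac14\Big(\sum_{i=1}^Ne_{i-1}f_i^\top-\sum_{i=1}^{N-1}e_if_i^\top\Big),\qquad y^*=4\sum_{i=1}^Nf_i.$$
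The first three claims then hold.

Fix $e_1$ and $f_1$ in advance. When query $i\le k$ arrives, choose $e_{i+1}$ and $f_{i+1}$ orthogonal to the first $i$ query vectors and to the earlier members of their own systems. At the end, choose $f_N$ orthogonal to all queries, to $y$, and to $f_1,\dots,f_{N-1}$. Each choice is subject to at most $2N-2$ linear conditions, so it is possible.

The answer to query $i$ involves only $e_0,\dots,e_i$ and $f_1,\dots,f_{i+1}$. It can therefore be given when the query is made.

For $\sigma=\sum_ie_i$, we have $\sigma^\top Cy=f_N^\top y/4=0$, $\sigma^\top e_0=1$ and $\|\sigma\|^2=N$. Cauchy–Schwarz gives the last claim. □

**Theorem 2** *Let $\bar J\ge1$, $\bar\kappa\ge1$ and $\bar R,\epsilon>0$. Consider all instances of (1), of any dimensions, with $\lambda>0$, $J\le\bar J$ and all $s_j=1$, whose minimizers satisfy $\kappa\le\bar\kappa$ and $R\le\bar R$. If a deterministic method finds an $\epsilon$-optimal point of every such instance with at most $k$ products, then*
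$$k+2\ \ge\ \frac1{16}\Big(\min\big\{\sqrt{\bar\kappa},\ \bar R/\sqrt\epsilon\big\}+\min\big\{\bar J,\ (\bar R^2/\epsilon)^{1/3}\big\}\Big).$$
*The instances used in the proof have $S=O(\log(k+2))$.*

*Proof* Let $N=k+2$. We build two families of instances from a matrix $C$. In each, the data given to the method do not depend on $C$, and one product with $A$ or $A^\top$ is simulated by one product with $C$ or $C^\top$. We may therefore choose $C$ by Lemma 5.

*One large group.* Let $J=1$, $A=\operatorname{diag}(C,1)$, $b=(e_0,0)$ and $\lambda=1/(16N^{3/2})$. Then $s_1=1$ and $F^*\le\lambda\|y^*\|=1/(4N)$, while the output satisfies $F(x)\ge1/(2N)$. Every minimizer has
$$R=\|x^*\|\le F^*/\lambda\le4\sqrt N,\qquad\kappa=\|x^*\|/\lambda\le64N^2.$$

*Many small groups.* Take $J=4N-2$ groups of size two. Collect their first coordinates in $g=(g',g'')$, with two halves of length $2N-1$, and their second coordinates in $h$. Let $\eta=1/(9N^{3/2})$, $\lambda=7N$, and
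$$Ax=\big(C(g'-g''),\ \eta\mathbf 1^\top g,\ h\big),\qquad b=(e_0,\ \lambda/\eta,\ 0).$$
The two columns of each group are orthogonal. The first has norm below one and the second has norm one, so $s_j=1$. With $F_0=\lambda^2/(2\eta^2)$,
$$F(x)-F_0=\tfrac12\|C(g'-g'')-e_0\|^2+\tfrac12\eta^2(\mathbf 1^\top g)^2+\tfrac12\|h\|^2+\lambda\Big(\sum_j\|x_j\|-\mathbf 1^\top g\Big).\tag{16}$$
All four terms are nonnegative. Lemma 5, with $y=g'-g''$, shows that the output satisfies $F(x)-F_0\ge1/(2N)$.

Now take $h=0$, and let $g'$ and $g''$ be the positive and negative parts of $y^*$. Since $\|y^*\|_1\le6N$, this shows that $F^*-F_0\le1/(4N)$. At any minimizer, the second and fourth terms of (16) then give
$$R\le\frac{9N}{\sqrt2}+\frac1{4N\lambda}\le7N,\qquad\kappa\le R/\lambda\le1.$$

*Scaling.* In both families, the output has error at least $1/(4N)$. Multiply $b$ and $\lambda$ by $\sqrt{5N\epsilon}$ before applying Lemma 5. This multiplies the minimizers by the same factor and leaves $\kappa$ unchanged. The error becomes at least $5\epsilon/4$, and $\|b\|^2/\epsilon=O(N^6)$.

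Neither scaled instance can therefore belong to the class. The first has $\kappa\le64N^2$ and $R^2/\epsilon\le80N^2$, so
$$9N>\min\{\sqrt{\bar\kappa},\ \bar R/\sqrt\epsilon\}.$$
The second has $\kappa\le1$, $J\le4N$ and $R^2/\epsilon\le245N^3$, so
$$7N>\min\{\bar J,\ (\bar R^2/\epsilon)^{1/3}\}.$$
Adding these inequalities proves the theorem. □

Since $\Gamma\le R^2$, the bounds of Theorems 1 and 2 agree up to a factor $O(qS)$.

## 5 Conclusion

We have determined, up to logarithmic factors, how many products a deterministic method needs for the Group Lasso in terms of $J$, $\kappa$ and $R^2/\epsilon$. The penalty leaves one flat direction per group. These directions cost $\min\{J,(R^2/\epsilon)^{1/3}\}$ products, and all other directions together cost at most about $\sqrt\kappa$, however large the groups are.

We have not optimized the constants or tested the algorithm numerically. The exact logarithmic factors, the effect of inexact auxiliary solves, and the total arithmetic cost are not settled here.
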